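# Bifurcation Logic Over a Modal Base: Decidability Through the Wand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bifurcation Logic, BL, adds to S4 a separating conjunction and a magic wand, both interpreted by incomparability in a tree. We ask what happens when BL is extended by a set $L$ of purely modal axioms whose instances range over the whole language. Without the wand, the extension is conservative over every normal extension of S4, and so can be undecidable. With the wand, we show that it is decidable for every $L$, recursive or not, and that finitely many of the axioms always suffice. We also determine its modal theorems. They are the formulae valid in those finite rooted frames for $L$ in which separation persists, except possibly at worlds with a linear future. Consequently, the extension is conservative over only countably many normal extensions of S4, and S4.2 is not among them.

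## 1 Introduction

Bifurcation Logic was introduced by Galmiche, Lang, Méry, and Pym [7]. It reads $\Box$ along the order of a tree, and reads $\ast$ and $\mathbin{-\!\ast}$ in terms of incomparable worlds of that tree. Its authors observe that it is conservative over S4. A modeller who uses $\Box$ for authentication, as they do, may well want further modal laws. We ask whether their observation survives. *Over which modal logics is Bifurcation Logic conservative, and what does it become over the others?*

Write $\mathrm{BL}(L)$ for the extension of BL by all instances of a set $L$ of modal formulae. We show that its modal theorems are determined by certain finite frames, which we call *skeletons*. We also show that $\mathrm{BL}(L)=\mathrm{BL}(\alpha)$ for some finite conjunction $\alpha$ of members of $L$, and that $\mathrm{BL}(\alpha)$ is decidable, uniformly in $\alpha$. Above S4 there are continuum many normal logics, and some finitely axiomatized ones are undecidable [3, 11]. All of this variety survives in the wand-free language. Thus the wand, which is excluded from the decidability argument of [7], is here the cause of decidability.

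The reason is that the wand looks back across a bifurcation. It can tell the two sides apart even when their futures look alike, and the axioms must then hold of this new distinction too. The wand is not a converse of $\Box$, however, since it cannot look back within a linear future. Skeletons are therefore more general than trees: their branches may merge once they have stopped branching.

The closest classical results are those of Bull [2] and Fine [6] on the finite model property and finite axiomatizability of the extensions of S4.3. We use Bull's reduction of chains to finite chains of clusters, and follow Fine in using a well-quasi-order. Drugush [5] studied the finite model property for superintuitionistic logics of trees, and Bezhanishvili, Martins, and Moraschini [1] studied bi-intuitionistic logics of trees. The use of infinite descending chains where clusters are unavailable comes from Wolter's work on linear tense logics [12]. That a backward-looking operator can destroy conservativity is known from tense logic; see [8, §8.3]. For Boolean BI, Sansoni and Clouston [10] embed axiomatic extensions of S4 into corresponding extensions of that logic. Decidability of BL itself follows from Rabin's theorem [9]. This does not settle $\mathrm{BL}(\alpha)$, since one axiom has infinitely many instances.

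In Section 2, we define $\mathrm{BL}(L)$ and show that the wand, persistence, and the restriction to modal axioms are each needed. In Section 3, we work through an example. In Section 4, we introduce finite descriptions of infinite models, and in Section 5 we prove soundness and completeness for them. In Section 6, we derive the main results.

We leave the following questions open:

- the complexity of $\mathrm{BL}(L)$;
- whether decidability extends to finite sets of axioms that contain the multiplicatives;
- whether one can decide, given $\alpha$, if $\mathrm{BL}(\alpha)$ is conservative over $\mathrm{S4}+\alpha$.

## 2 Bifurcation Logic Over a Modal Base

**Definition 1 (Model).** Formulae are built from letters by $\neg,\wedge,\Box,\ast,\mathbin{-\!\ast}$. A formula is *modal* if it contains neither $\ast$ nor $\mathbin{-\!\ast}$.

A *forest* is a partial order in which the worlds below any world form a chain. A *tree* is a forest with a least world. Incomparable worlds are *separated*, written $x\perp y$. We write $R(w,x,y)$ if $w\le x$, $w\le y$ and $x\perp y$.

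A *model* is a tree $W$ with a valuation. The modality $\Box$ quantifies over the *cone* ${\uparrow}w=\{x:w\le x\}$, and

- $w\Vdash\phi\ast\psi$ iff $R(w,x,y)$ for some $x\Vdash\phi$ and $y\Vdash\psi$;
- $w\Vdash\phi\mathbin{-\!\ast}\psi$ iff $R(v,w,u)$ and $u\Vdash\phi$ always imply $v\Vdash\psi$. □

In a forest, separation is *persistent*: $x\perp y$ and $x\le z$ imply $z\perp y$. Two worlds lie in the same connected component iff they have a common lower bound. It follows that, if $Z$ is a component of an upset, each world outside $Z$ is either below all of $Z$ or separated from all of $Z$.

**Definition 2 (Modal base).** An *$L$-model* is a model in which every substitution instance of every member of $L$ holds at every world. Arbitrary BL formulae may be substituted. $\mathrm{BL}(L)$ is the set of formulae true throughout all $L$-models. It is *conservative* over a normal logic $L\supseteq\mathrm{S4}$ if its modal members are exactly those of $L$. □

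Equivalently, $\mathrm{BL}(L)$ is the closure of $\mathrm{BL}\cup L$ under substitution, modus ponens, and the rules taking $\phi$ to $\Box\phi$ and to $\top\mathbin{-\!\ast}\phi$. These operations clearly preserve $\mathrm{BL}(L)$. Conversely, by first-order compactness, each $\phi\in\mathrm{BL}(L)$ follows globally from a finite conjunction $\sigma$ of instances. Then $\Box\sigma\wedge\Box(\top\mathbin{-\!\ast}\Box\sigma)\to\phi$ is valid. Indeed, suppose its antecedent holds at $w$. If some world above $w$ is separated from another world, then $\Box\sigma$ holds at the root. Otherwise ${\uparrow}w$ is a chain that can be taken as a model on its own.

**Definition 3 (Skeleton).** A *frame* is a preorder. A *cluster* is a class of mutually accessible points, and is *final* if it is an upset. A *p-morphism* is a map $g$ with $g({\uparrow}x)={\uparrow}g(x)$ for all $x$.

A *co-forest* is a finite frame in which every cone is linear, that is, a chain of clusters. A *co-tree* is a connected co-forest. A *skeleton* is a finite rooted frame in which any two incomparable points with a common upper bound both have linear cones. □

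**Lemma 4.** *The skeletons are exactly the frames consisting of a cluster placed below a finite disjoint union of skeletons and co-trees, called its parts.*

*Proof.* Such frames are clearly skeletons. Conversely, remove the root cluster of a skeleton, and consider a component that is not a co-tree. Let $x$ be minimal among its points with non-linear cones. A point of the component that has a common upper bound with $x$ is comparable with $x$, and by minimality lies in ${\uparrow}x$. So the component is ${\uparrow}x$, which is a skeleton. ∎

**Definition 5 (Admissibility).** A set of worlds of a model is *admissible* if a formula defines it. A map with finite range is admissible if its fibres are. □

Admissible sets are closed under the Boolean operations, $\Diamond$, $\ast$, and
$$Y\lhd Y'=\{x: R(v,x,u)\text{ for some }v\in Y,\ u\in Y'\},$$
which corresponds to $\neg(\psi\mathbin{-\!\ast}\neg\phi)$. By persistence, $Y\lhd Y'$ is an upset. If an $L$-model has an admissible p-morphism onto a finite frame, that frame validates the modal formulae in $L$.

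**Lemma 6.** *Let $C\subseteq W\ast W$ be convex and admissible. Then ${\uparrow}C$ is admissible. So is the union of those components of ${\uparrow}C$ that meet a given admissible set $Y$.*

*Proof.* We claim that ${\uparrow}C=C\cup(\Diamond(C\lhd W)\setminus\Diamond C)$.

Let $x\in{\uparrow}C\setminus C$. Then $x\notin\Diamond C$ by convexity. Choose $c\in C$ below $x$, and $u_1,u_2$ with $R(c,u_1,u_2)$. If $x$ is separated from some $u_i$, then $x\in C\lhd W$. Otherwise persistence gives $x\le u_1$, and $u_1\in C\lhd W$.

Conversely, a world of $\Diamond(C\lhd W)$ is comparable with some $c\in C$. If it is outside $\Diamond C$, it is above $c$.

The union in the second assertion is ${\uparrow}(C\cap\Diamond Y)$, and $C\cap\Diamond Y$ is convex. ∎

**Proposition 7.**

1. *If formulae and instances are required to be wand-free, then $\mathrm{BL}(L)$ is conservative over every normal $L\supseteq\mathrm{S4}$.*
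2. *If arbitrary rooted partial orders replace trees, as in the lax BL of [7], then it is conservative over every Kripke complete normal $L\supseteq\mathrm{S4}$.*
3. *If axioms may contain $\ast$, there are continuum many logics $\mathrm{BL}(L)$.*

*Proof.* (1) A modal $\psi\notin L$ fails at a point $k_0$ of the canonical model of $L$. Form the tree of sequences $k_0i_1k_1\dots i_nk_n$, with $k_j\le k_{j+1}$ and $i_j\in\{0,1\}$, ordered by extension. Taking the last point is a p-morphism. In the resulting model, $\phi\ast\phi'$ is equivalent to $\Diamond\phi\wedge\Diamond\phi'$ for modal $\phi,\phi'$. Hence every wand-free formula is equivalent there to a modal one, and all wand-free instances of $L$ hold.

(2) Take a rooted frame for $L$ refuting $\psi$. Replace each cluster by a well-ordered chain in which each of its points occurs cofinally. The projection is a p-morphism that preserves and reflects $R$. Every formula therefore defines a union of fibres, and all instances of $L$ hold.

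(3) Put $\eta_0=\top$, $\eta_{n+1}=\eta_n\ast\top$, and $\theta_n=(\eta_n\ast\eta_n)\wedge\neg\eta_{n+2}$. Let $T_0$ be a single world, and let $T_{m+1}$ be a root below $T_0$ and $T_m$. For $m,n\ge1$, the formula $\theta_n$ holds somewhere in the tree consisting of a root below two copies of $T_m$ iff $n=m$. The letter-free axioms $\neg\theta_n$ are thus independent. ∎

## 3 Modelling With a Modal Axiom

**Example 8 (Confluent authentication).** Suppose that $\Box r$ and $\Box s$ say that two officers' keys have been authenticated. We might require that anything which can be settled for good remains attainable whatever happens. This is the axiom $\Diamond\Box p\to\Box\Diamond p$ of S4.2.

Let $\lambda=\Box(\Box p\to q)\vee\Box(\Box q\to p)$ be the linearity axiom of S4.3. Then $\mathrm{BL}(\mathrm{S4.2})$ contains
$$\neg\bigl(\Diamond(\Box r\wedge\neg s\wedge\neg\lambda)\wedge\Diamond(\Box s\wedge\neg r)\bigr).$$
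Informally, if either key can be authenticated without the other, then no visible choice remains once just one of them has been.

To prove this, let $C$ be defined by $\Box r\wedge\neg s\wedge(\top\ast\top)$. It is convex, so ${\uparrow}C$ is admissible by Lemma 6. A world satisfying $\Box s\wedge\neg r$ is separated from all of $C$, and so sees no world of ${\uparrow}C$. Since $\neg\lambda$ implies $\top\ast\top$, a failure of the displayed formula would violate the axiom at the instance ${\uparrow}C$.

The formula is not in S4.2. In the frame of subsets of $\{1,2,3\}$, refute it by making $r,s,p,q$ true on the cones of $\{1\},\{2\},\{1,2\},\{1,3\}$ respectively.

A true converse of $\Box$ would, by the same argument, force $\lambda$ itself. The wand does not. The four-point diamond is a skeleton that validates S4.2 and refutes $\lambda$, so $\lambda\notin\mathrm{BL}(\mathrm{S4.2})$ by Theorem 19 below. □

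## 4 Schemes for BL(L)

The models with backlinks of [7] do not suffice for our purposes, even over S4. The formula
$$\neg(\top\ast\top)\wedge q\wedge\Diamond\Box\neg q\wedge\Box\bigl(q\to\Diamond(q\wedge p)\wedge\Diamond(q\wedge\neg p)\bigr)$$
can be made true at the root of $\omega+1$. It holds nowhere in a tree whose worlds have finitely many predecessors. We therefore use different finite descriptions.

**Definition 9 (Scheme).** A *scheme* $t$ denotes a forest $T(t)$, a labelled frame $X(t)$, and a surjective p-morphism $\pi:T(t)\to X(t)$. Worlds inherit their labels along $\pi$. Below, $Q$ is a finite labelled cluster; a non-empty set of labels is regarded as a cluster with one point for each label.

1. $0$ is empty, and $s+t$ is the disjoint union of both the forests and the frames.
2. $2t$ has two disjoint copies of $T(t)$ over the single frame $X(t)$.
3. $\mathrm{twigs}(X)$, for a labelled co-forest $X$, has frame $X$. For each $a\in X$, its forest has two copies of the chain obtained from ${\uparrow}a$ by replacing each cluster with $\mathbb N$, mapped periodically onto that cluster.
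4. $\mathrm{comb}(Q;s;t)$ has a *spine* $\mathbb Z$, or $\mathbb N$ if $s$ is empty, mapped periodically onto $Q$. A copy of $T(s)$ branches off above each spine world, and one copy of $T(t)$ lies above the whole spine. The frame is $Q$ below $X(s)+X(t)$.
5. $\mathrm{bush}(Q;s)$ has as its spine the bit sequences $(\dots,b_{n-1},b_n)$, with $n\in\mathbb Z$ and almost all bits zero, ordered by extension. The levels $n$ are mapped periodically onto $Q$. A copy of $T(s)$ branches off above each spine world. The frame is $Q$ below $X(s)$.
6. A *step* has the form $\mathrm{comb}(\{\tau\};0;s+\cdot\,)$ or $\mathrm{bush}(\{\tau\};\cdot\,)$. Let $c$ be a non-empty composition of steps. Then $\lim(c;t)$ is the union of the *stages* $t,c[t],c^2[t],\dots$, each identified with one of its copies in the next. This union grows downwards.

A scheme is *rooted* if it has the form $\mathrm{comb}(Q;0;t)$. Its forest is then a tree. We write $X_N(t)$ for the finite frame obtained by replacing every $\lim(c;u)$ in $t$ with $c^N[u]$. □

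By Lemma 4, $X_N(t)$ is a skeleton whenever $t$ is rooted. Conversely, every skeleton is $X(t)$ for a rooted $t$ without limits: use combs for the root clusters and $\mathrm{twigs}$ for the co-trees.

**Definition 10 (Profile).** Given a colouring $\gamma$ of a forest, the *profile* of $x$ consists of $\gamma x$ and the sets
$$\begin{aligned}
F(x)&=\{\gamma y:x\le y\}, & G(x)&=\{(\gamma y,\gamma z):R(x,y,z)\},\\
H(x)&=\{(\gamma v,\gamma u):R(v,x,u)\}, & I(x)&=\{\gamma u:u\perp x\}.
\end{aligned}$$
For a set $Y$ of worlds, $F(Y)$ is its set of colours, and $G(Y)$ is the set of pairs of colours of separated worlds of $Y$. We write $F(t),G(t)$ when $Y=T(t)$. □

For colourings that factor through $\pi$, the following rules are immediate from Definition 9.

- In $\mathrm{twigs}(X)$, the set $F(x)$ consists of the colours on ${\uparrow}\pi x$, the sets $G(x),H(x)$ are empty, and $I(x)$ contains all the colours.
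- In $s+t$ and $2t$, only $I(x)$ changes. It gains the colours of the other summand or copy.
- In $u=\mathrm{comb}(Q;s;t)$, we have $G(u)=G(t)\cup(F(s)\times F(u))\cup(F(u)\times F(s))$. The set $I(x)$ is $F(s)$ on the spine, is $F(u)$ in the copies of $T(s)$, and gains $F(s)$ in $T(t)$.
- In $u=\mathrm{bush}(Q;s)$, we have $G(u)=F(u)^2$, and $I(x)=F(u)$ everywhere.
- In both combs and bushes, spine worlds have $F(x)=F(u)$ and $G(x)=G(u)$, while other worlds keep their $F$ and $G$. The set $H(x)$ is its former value, empty on the spine, together with $\gamma(Q)\times I(x)$.
- In a limit, each of these sets is the union of its values at the stages.

**Lemma 11.** *The unions of fibres of $\pi$ are closed under $\Diamond$, $\ast$ and $\lhd$. Moreover, when worlds are coloured by their labels, the set of profiles in $T(t)$ is computable from $t$.*

*Proof.* Take $\gamma=\pi$. By induction using the rules, the profile of $x$ depends only on $\pi x$. For a limit, note that any two worlds lie in a common stage. This proves the first assertion.

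For the second, only limits need comment. The sets $F(c^n[t])$ and $G(c^n[t])$ are constant for $n\ge2$. From then on, each application of $c$ adds a fixed set of profiles and enlarges the existing ones by a fixed rule. There are finitely many profiles, so their eventual values can be computed. ∎

**Lemma 12.** *Let the modal formula $\alpha$ have at most $N$ subformulae. If $X_N(t)$ validates $\alpha$, then so does $X(t)$.*

*Proof.* The *error set* of a valuation is the set of subformulae of $\alpha$ that are false somewhere. We show that every valuation on $X(t)$ has the same error set as some valuation on $X_N(t)$. The induction is on the nesting depth of limits, and then on the size of $t$.

Suppose that every point outside an upset sees all or none of it. Truth at those points then depends on the upset only through its error set. This handles every operation except limits.

In $\lim(c;u)$, the error sets of the stages increase, and so change at most $N$ times. Retain the copies of $c$ at which they change, and enough further copies to make $N$. Delete the others. By the preceding observation, applied successively from the innermost copy outwards, this gives a valuation on $X(c^N[u])$ with the same error set. Now apply the induction hypothesis. ∎

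## 5 Soundness and Completeness

Fix a formula $\phi$, with set of subformulae $\Phi$. The *type* $\mathrm{tp}(x)$ of a world is the set of members of $\Phi$ true there. We write $[\tau]$ for the set of worlds of type $\tau$.

**Definition 13 (Coherence).** Let $t$ be a rooted scheme labelled by subsets of $\Phi$. Make each letter true at the worlds whose labels contain it. We call $t$ *coherent* if the label of every world is its type. □

By induction on formulae, coherence is equivalent to a condition on each profile. The label must respect the Boolean connectives, and must agree with $F$ on boxes, with $G$ on products, and with $H$ on wands. By Lemma 11, coherence is decidable.

**Theorem 14 (Soundness).** *Let $t$ be rooted, and let $X(t)$ validate a set $L$ of modal formulae. Then $T(t)$, with any valuation lifted from $X(t)$, is an $L$-model.*

*Proof.* By Lemma 11, every formula defines a union of fibres of the p-morphism $\pi$. ∎

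For completeness, fix a model on $W$, coloured by types. Put $\mu(x)=\min\{|F(y)|:y\ge x\}$. The maps $F,G,H,\mu$ are admissible. As we move upwards, $F$ and $G$ shrink, while $H$ and $\mu$ grow.

**Lemma 15.** *Let $C$ be an admissible set whose components are chains. There is an admissible p-morphism $h$ of $C$ onto a labelled co-forest with the following properties, for each $x\in C$.*

1. *The labels on ${\uparrow}h(x)$ are exactly the types in $C\cap{\uparrow}x$.*
2. *Each $b\ge h(x)$ is the image of a world of $C\cap{\uparrow}x$ whose type is the label of $b$.*

*Proof.* The values of $y\mapsto F(C\cap{\uparrow}y)$ divide $C\cap{\uparrow}x$ into finitely many intervals. Let $Q_1,\dots,Q_r$ be the sets of types cofinal in these intervals, in order. Put $h(x)=(\tau;Q_1,\dots,Q_r)$, where $\tau=\mathrm{tp}(x)$ if this belongs to $Q_1$, and $\tau$ is a fixed member of $Q_1$ otherwise. Label this tuple by $\tau$. Place one tuple above another if its list of sets is a suffix of the other's.

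The intervals are admissible, and $\tau$ is cofinal in an interval $Y$ meeting ${\uparrow}x$ iff $x\in\Box(Y\to\Diamond(Y\cap[\tau]))$. So $h$ is admissible. Cofinality gives (2) and the p-morphism property. For (1), a type in $C\cap{\uparrow}x$ is cofinal in the last interval from which it is seen within $C$. ∎

**Lemma 16.** *A non-empty admissible upset on which $\mu\ge m$ has an admissible p-morphism onto the cluster $\{1,\dots,m\}$.*

*Proof.* Order the types linearly. If $F$ is constant on ${\uparrow}y$, send $y$ to the smaller of $m$ and the position of $\mathrm{tp}(y)$ in $F(y)$. Send all other worlds to $1$. Every world sees a world of the first kind, and so sees all $m$ values. ∎

The next lemma is the main construction. Its p-morphism is not required to preserve labels.

**Lemma 17 (Scheme existence).** *For every model and every $N\ge1$, there is a coherent scheme $t$, whose labels are exactly the types realized in the model, and an admissible p-morphism of $W$ onto $X_N(t)$.*

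*Proof.* We divide $W$ into layers and treat them from the top down.

**Step 1: layers.** Put $U_0=W\setminus(W\ast W)$. Its components are chains, which we call *twigs*. Partition $W\ast W$ according to the value of $(F,G,H,\mu)$. Divide each class $\Pi$ into three *layers*:

- the *branching* layer $\Pi\cap(\Pi\ast\Pi)$;
- the *combed* layer $(\Pi\cap(\Pi\ast W))\setminus(\Pi\ast\Pi)$;
- the *bare* layer $\Pi\setminus(\Pi\ast W)$.

Layers are convex and admissible. By monotonicity, the non-empty ones can be listed as $\Lambda_1,\dots,\Lambda_r$ so that each $U_k=U_0\cup\Lambda_1\cup\dots\cup\Lambda_k$ is an upset.

**Step 2: the induction hypothesis.** For a component $Z$ of an upset, let $B(Z)$ be the set of types of outside worlds below $Z$. Put
$$K(Z)=\{(\mathrm{tp}\,v,\mathrm{tp}\,u):R(v,z,u)\text{ for some }z\in Z,\ u\notin Z\}.$$

A world $x'$ of $T(t)$ is *good over* $(B,K)$ if some $x\in W$ has the label of $x'$ as its type, has the same $F$ and $G$ as $x'$, and satisfies
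$$H(x)\subseteq K\cup(B\times I(x'))\cup H(x').$$
The scheme is good if all its worlds are. A world remains good when its scheme is used as an argument in a larger one.

We say that $t$ *replaces* $Z$ if:

- $T(t)$ is connected and $X_N(t)$ is rooted;
- $F(t)=F(Z)$ and $G(t)=G(Z)$;
- $t$ is good over $(B(Z),K(Z))$;
- $X_N(t)$ has a final cluster of size at most $\min_Z\mu$.

We construct an admissible p-morphism $g$ of $U_k$ onto a finite frame $X$. This frame is the disjoint union of a co-forest and finitely many frames $X_N(t)$. Components of $U_k$ that are twigs go onto the co-forest, by the map that Lemma 15 gives for $U_0$. Every other component goes onto some $X_N(t)$ such that $t$ replaces it. For $k=0$ there is nothing more to prove.

Suppose $g$ is given. For a point $a$ of the co-forest, let $t_a$ be the nest of combs $\mathrm{comb}(Q_i;0;\cdot\,)$ with frame ${\uparrow}a$. In each other summand $X_N(t)$, fix a root point $a$ and put $t_a=t$. Call all these points *anchors*. Every component $Y$ of $U_k$ satisfies:

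- **(a)** $g(Y)={\uparrow}a$ for an anchor $a$ such that $t_a$ replaces $Y$;
- **(b)** for every anchor $a\in g(Y)$, the scheme $t_a$ is good over $(B(Y),K(Y))$, with $F(t_a)\subseteq F(Y)$ and $G(t_a)\subseteq G(Y)$.

For a twig, these follow from Lemma 15, because $G=\emptyset$ and $H=K(Y)$ throughout it.

Let $S$ be a union of cones of anchors. Define $t_S$ to be the sum of $\mathrm{twigs}$ applied to the co-forest part of $S$ and the $t_a$ for the other anchors in $S$. Then $X_N(t_S)=S$, and the components of $T(t_S)$ are copies of the $T(t_a)$ for anchors $a\in S$.

There is also a p-morphism $\rho_S$ onto $S$ from the union of the components of $X$ that meet $S$. It fixes $S$ and sends any other point $b$ into the lowest cluster of $S\cap{\uparrow}b$.

**Step 3: a new component.** Components of $U_{k+1}$ that miss $\Lambda=\Lambda_{k+1}$ keep their maps. The others are the components of ${\uparrow}\Lambda$. Fix one, $Z$, and put $D=Z\cap\Lambda$. Then $D$ is a downward directed downset of $Z$, and $Z={\uparrow}D$.

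Write $F_D,G_D,H_D,m$ for the constant values of $F,G,H,\mu$ on $D$. Thus $F(Z)=F_D$, $G(Z)=G_D$ and $\min_Z\mu=m$. Put
$$B=B(Z),\qquad K=K(Z)\subseteq H_D,\qquad B^+=B\cup F(D),$$
where $F(D)$ is the set of types occurring in $D$ itself.

The components of $U_k$ inside $Z$ are its *exits*. If $\Lambda$ is bare or combed, then $D$ is a chain, and an exit above all of $D$ is called a *tip*. All other exits, including every exit when $\Lambda$ is branching, are *side exits*. Bare layers have no side exits.

For a side exit $Y$,
$$B(Y)\subseteq B^+,\qquad K(Y)\subseteq H_D\cup(B^+\times F_D),\qquad F(Y)\times F_D\subseteq G_D.\tag{1}$$
The first two inclusions follow from the definitions. For the third, a branching layer has $G_D=F_D^2$. In a combed layer, $Y$ is separated from a world of $D$, which sees all of $F_D$.

**Step 4: the tips.** Let $Z^+$ be the union of the tips. The *tag* of $x\in Z^+$ is the set of types of worlds in $Z^+$ separated from $x$. Tags are constant on twigs. Group the twig tips by their tags, and the other tips by their images under $g$.

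Call a group $\Gamma$ *double* if every tag in it contains $F(\Gamma)$. A group with at least two tips is double. For twigs, the types of each tip belong to the common tag, as seen from another tip. Other tips in one group all have the same set of types.

For a double group, put $t_\Gamma=2t_{g(\Gamma)}$. Any other group is a single tip, and we take the scheme supplied by (a). Let $t^+$ be the sum of the $t_\Gamma$. Applying $g$ to each group separately gives a p-morphism of $Z^+$ onto $X_N(t^+)$.

We have $F(t^+)=F(Z^+)$ and $G(t^+)=G(Z^+)$. Indeed, a double group contributes $F(\Gamma)^2$, and these pairs already belong to $G(Z^+)$.

Each component of $T(t^+)$ is a copy of $T(t_a)$, with $a\in g(Y)$ for a tip $Y$ such that the other components carry all of $F(Z^+\setminus Y)$. Moreover,
$$B(Y)=B^+,\qquad K(Y)\subseteq H_D\cup(B^+\times F(Z^+\setminus Y)).$$
To check the last inclusion, suppose $R(v,y,u)$ with $y\in Y$ and $u$ in a side exit. Choose $d\in D$ separated from $u$. Then $v$ is comparable with $d$, and hence below it, so the pair of types belongs to $H_D$. The other cases are immediate.

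By (b), $t^+$ is therefore good over $(B^+,H_D)$.

**Step 5: bare layers.** Apply Lemma 15 to $\Lambda$, and let $Q_1,\dots,Q_l$ be the clusters of $h(D)$. Put
$$t=\mathrm{comb}(Q_1;0;\dots\mathrm{comb}(Q_l;0;t^+)\dots).$$
Map $D$ by $h$, and the tips as in Step 4. This is a p-morphism onto $X_N(t)$.

Here $H_D=K$, and each spine world has $F=F_D$ and $G=G_D$. Each world $x'$ of $T(t^+)$ has $F(D)\times I(x')\subseteq H(x')$. Hence $t$ is good over $(B,K)$. A world witnessing $\mu=m$ sees into some tip, so (a) supplies a final cluster of size at most $m$. Thus $t$ replaces $Z$.

For Steps 6–8, assume that $\Lambda$ is branching or combed.

**Step 6: the upper part.** Associate with $x\in D$ the set $F(D\cap{\uparrow}x)$ and the $g$-image of the side exits above $x$. Both shrink as $x$ rises. By a fixed rule, choose a minimal pair $(Q,S)$ among the values attained. Let $E$ be the set on which it is attained, an upset of $D$. Put $D_0=D\cap\Diamond E$, which is all of $D$ in the combed case. Define
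$$t_0=\begin{cases}\mathrm{bush}(Q;t_S)&\text{if $\Lambda$ is branching},\\ \mathrm{comb}(Q;t_S;t^+)&\text{if $\Lambda$ is combed}.\end{cases}$$

Considering the cone of a world of $E$ shows that $F(t_0)=F_D$. Also $G(t_0)=G_D$. This is clear in the branching case. In the combed case, one inclusion follows from (1) and Step 4. For the other, two separated worlds above a world of $E$ are both in tips, or one is in a side exit.

The scheme $t_0$ is good over $(B^+,H_D)$. For a spine world, use a world of $D$ of the same type. For the copies of $T(t_S)$, use (b), (1), and $I=F_D$. For the tips, use Step 4.

The frame $X_N(t_0)$ has a final cluster of size at most $m$. Choose $y$ above a world of $E$ with $|F(y)|=m$. If ${\uparrow}y$ meets an exit, apply (a) to that exit. Otherwise $S$ and $Z^+$ are empty, and $Q=F(y)$ is the required cluster.

Define a partial map as follows.

- Send a world of $D_0$ to its type if that belongs to $Q$, and to a fixed point of $Q$ otherwise.
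- Map the side exits lying above some world of $E$ by $g$.
- Map the tips as in Step 4.

Its domain is a downset of $Z$. On that domain it is a p-morphism onto $X_N(t_0)$, because each world of $D_0$ sees $E$.

**Step 7: the lower part.** We must pass from goodness over $(B^+,H_D)$ to goodness over $(B,K)$. Put
$$P=\{\tau:D\subseteq(D\cap[\tau])\lhd W\}.$$
Every $d\in D$ satisfies $R(d,y,u)$ for some $y$ in its class $\Pi$. Thus $\mathrm{tp}(d)$ is a first coordinate of a pair in $H_D$. If $\mathrm{tp}(d)\notin B$, this pair must be witnessed from within $D$ at every world of $D$. Hence
$$B^+\subseteq B\cup P.\tag{2}$$

Since $D$ is downward directed, finitely many upsets can cover it only if one of them contains it. So, if $P=\emptyset$, some world of $D$ is separated from no world of $Z$. In that case $H_D=K$ and $B^+=B$, and we take $t=t_0$.

Assume now that $P\ne\emptyset$. In the branching case, put $A=\emptyset$ and $J=F_D$. In the combed case, put
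$$A=\{a\text{ an anchor}:D\subseteq D\lhd g^{-1}(a)\},\qquad J=\bigcup_{a\in A}F(t_a).$$
Here $A\ne\emptyset$, by the same covering argument. In both cases,
$$H_D\subseteq K\cup(B^+\times J).\tag{3}$$
In the combed case, evaluate $H$ at a world of $D$ that is outside $D\lhd g^{-1}(a)$ for every anchor $a\notin A$, and use (a).

Say that $t$ *supplies the past* if each of its worlds satisfies $J\subseteq I(x')$ and $P\times I(x')\subseteq H(x')$. By (2) and (3), a scheme that supplies the past and is good over $(B^+,H_D)$ is good over $(B,K)$.

If $P\subseteq Q$ and $A\subseteq S$, then $t_0$ supplies the past, and we take $t=t_0$. Otherwise, define
$$D_{i+1}=D_i\cap\bigcap_{\tau\in P}\Diamond(D_i\cap[\tau])\cap\bigcap_{a\in A}(D_i\ast g^{-1}(a)).$$
By directedness and the definitions of $P$ and $A$, these are non-empty downsets of $D$. Also $D_1\cap E=\emptyset$, since a world in that intersection would show that $P\subseteq Q$ and $A\subseteq S$.

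Put $n=N|P|\max(1,|A|)$. There are three cases.

*(i) $D_{2n}=D_{2n+1}$.* Call this set $C$. Take $t=\mathrm{bush}(P;t_0)$ in the branching case, and $t=\mathrm{comb}(P;t_{{\uparrow}A};t_0)$ in the combed case.

Redefine the map on $C$, sending worlds into the new cluster $P$ by type as in Step 6. In the combed case, also map the side exits that lie above no world of $D\setminus C$ into the new copy of ${\uparrow}A$, by $\rho_{{\uparrow}A}\circ g$ where this is defined.

Every world of $C$ sees $E$, and sees all types of $P$ within $C$. For each $a\in A$, it also sees a world of $g^{-1}(a)$ separated from a world of $C$. That world lies in one of the exits just considered. We therefore have a p-morphism onto $X_N(t)$.

*(ii) $D_0\supsetneq\dots\supsetneq D_{2n+1}$, and $\Lambda$ is branching.* Let $c$ be a composition of the steps $\mathrm{bush}(\{\tau\};\cdot\,)$, one for each $\tau\in P$. Take $t=\lim(c;t_0)$. Then $X_N(t)$ consists of a chain $p_n<\dots<p_1$ below $X_N(t_0)$.

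Send $x\in D_0$ to $p_j$, where $j\in\{1,\dots,n\}$ is largest such that $x$ sees $D_j\setminus D_{j+1}$. If there is no such $j$, keep its value from Step 6. The values on $E$ are unchanged.

A world of $D_j\setminus D_{j+1}$ is sent to $p_j$. For some $\tau\in P$, it sees $D_{j-1}\cap[\tau]$ but not $D_j\cap[\tau]$. So it sees $D_{j-1}\setminus D_j$. Again we have a p-morphism onto $X_N(t)$.

*(iii) $D_0\supsetneq\dots\supsetneq D_{2n+1}$, and $\Lambda$ is combed.* Let $c$ be a composition of the steps $\mathrm{comb}(\{\tau\};0;t_a+\cdot\,)$, one for each $(\tau,a)\in P\times A$. Take $t=\lim(c;t_0)$. Then $X_N(t)$ has a chain $p_n<\dots<p_1$ below $X_N(t_0)$. From each $p_j$ there branches a separate copy of ${\uparrow}a_j$, for some $a_j\in A$. Put
$$C_j=D\cap(D_{2j-1}\ast g^{-1}(a_j))\quad(1\le j\le n),\qquad C_{n+1}=\emptyset.$$
Since $D_{2j}\subseteq C_j\subseteq D_{2j-1}$, these downsets decrease strictly. Send $C_j\setminus C_{j+1}$ to $p_j$.

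Assign a side exit to $j$ if it lies above a world of $C_j\setminus C_{j+1}$ but above no world of $D\setminus C_j$. Map it into the $j$th copy by $\rho_{{\uparrow}a_j}\circ g$, where defined. The resulting map is monotone.

For $x\in C_j\setminus C_{j+1}$, choose $y\in D_{2j-1}$ and $u\in g^{-1}(a_j)$ with $R(x,y,u)$. As $D$ is a chain, every world of $D$ below $u$ is below $y$, and hence in $C_j$. The exit containing $u$ is therefore assigned to $j$, and ${\uparrow}u$ maps onto the $j$th copy. This gives a p-morphism onto $X_N(t)$.

In all three cases, the new spine worlds have labels in $P\subseteq F(D)$. By (1), they have $F=F_D$ and $G=G_D$, and $t$ has these values too. The new side copies come from anchors in the images of side exits, and their worlds have $I=F_D$. As in Step 6, $t$ is good over $(B^+,H_D)$.

Finally, $t$ supplies the past. In (i), this follows from the profile rules. In (ii) and (iii), any two worlds lie in a common stage, with a whole further copy of $c$ beneath it. Thus $t$ replaces $Z$.

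**Step 8: completing the map.** The map constructed so far is defined on a downset of $Z$, consisting of $D_0$ and some whole exits. Its complement in $Z$ is an upset on which $\mu\ge m$. By Lemma 16, map this complement, if non-empty, onto a final cluster of $X_N(t_0)$ of size at most $m$.

The previously mapped worlds below the complement belong to $D_0$, and their images see all of $X_N(t_0)$. So the extended map is a p-morphism of $Z$ onto $X_N(t)$.

**Step 9: admissibility.** We must carry out the construction on all components of ${\uparrow}\Lambda$ at once. In a combed layer, the side exits are defined by $\Lambda\lhd\Lambda$. Tags are defined by the sets $\Lambda\lhd(Z^+\cap[\tau])$, with $Z^+$ now ranging over all components.

Consider the successive choices: the groups, their images and whether they are double; $h(D)$; the sets $Q,S,P,A$; and the case in Step 7. Each has finitely many possible outcomes. Each is determined by asking whether $Z$ meets certain admissible sets. By Lemma 6, the components with given outcomes form an admissible set, and they all receive the same scheme.

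On that set, the map is defined from admissible maps by Boolean operations, $\Diamond$, $\ast$, $\lhd$, and upward closures of convex subsets of $\Lambda$. As used here, these operations act within components. The map is therefore admissible, by Lemma 6 again. This completes the induction.

**Step 10: the root.** The set $U_r=W$ is a single component, with $B=K=\emptyset$. Either it is a twig, or its last layer contains the root. Since $H$ is empty at the root, that layer is bare. In either case, the resulting scheme $t$ is rooted, and $F(t)=F(W)$.

Each $x'\in T(t)$ has a counterpart $x\in W$ whose type is its label, with the same $F$ and $G$, and with $H(x)\subseteq H(x')$. This gives every coherence condition except that for a wand $\psi\mathbin{-\!\ast}\chi$ belonging to the label of $x'$.

For that condition, suppose $R(v',x',u')$, with $\psi$ in the label of $u'$. Let $v$ be a counterpart of $v'$. Since $G(v)=G(v')$, there are $y,u\in W$ with $R(v,y,u)$ whose types are the labels of $x',u'$. Hence $v\Vdash\chi$, and $\chi$ belongs to the label of $v'$. ∎

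**Theorem 18 (Completeness).** *Let $\alpha$ be a modal formula with $N$ subformulae, and let $\phi$ be any formula. Then $\phi\notin\mathrm{BL}(\alpha)$ iff there is a coherent scheme $t$ such that $X_N(t)$ validates $\alpha$ and some label of $t$ omits $\phi$.*

*Proof.* Given an $\alpha$-model refuting $\phi$, apply Lemma 17. The frame $X_N(t)$ validates $\alpha$ because it is an admissible p-morphic image of the model. Conversely, such a scheme gives an $\alpha$-model refuting $\phi$, by Lemma 12 and Theorem 14. ∎

**Theorem 19 (Modal theorems).** *Let $L$ be any set of modal formulae. A modal formula belongs to $\mathrm{BL}(L)$ iff it is valid in every skeleton that validates $L$.*

*Proof.* Every skeleton is $X(t)$ for a rooted scheme $t$. If it validates $L$ and refutes the modal formula $\phi$, Theorem 14 gives an $L$-model refuting $\phi$.

Conversely, apply Lemma 17 to an $L$-model refuting $\phi$, with $N=|\Phi|$. The skeleton $X_N(t)$ validates $L$. By coherence, $T(t)$ refutes $\phi$, and hence so does $X(t)$. By Lemma 12, so does $X_N(t)$. ∎

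## 6 A Finite Basis Property and Decidability

Write $X\sqsubseteq X'$ if $X$ is a p-morphic image of $X'$. Every modal formula refuted in $X$ is then refuted in $X'$.

We use two standard theorems; see [4]. Higman's lemma says that finite sequences over a well-quasi-order are well-quasi-ordered by subsequence embedding, with entries allowed to increase. Kruskal's theorem says the same of finite labelled rooted trees under injective, meet-preserving embeddings, with labels allowed to increase. The minimal bad sequence argument below is due to Nash-Williams.

**Lemma 20.** *Skeletons are well-quasi-ordered by $\sqsubseteq$.*

*Proof.* First consider co-trees. View a co-tree as a tree of clusters rooted at its final cluster. Label each cluster by its size and by whether it is final. Kruskal's theorem gives, in every infinite sequence, an embedding of an earlier co-tree into a later one that preserves the final cluster and does not decrease sizes.

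Map each cluster in the image onto its preimage. Send every other cluster to one point in the preimage of the lowest image cluster above it. This is a surjective p-morphism. So co-trees are well-quasi-ordered by $\sqsubseteq$.

For a skeleton $X$, let $\nu(X)$ be the least size of a final cluster. The *limbs* of $X$ are $X$ itself and the limbs of its rooted parts. Write $X\preceq X'$ if $X\sqsubseteq Y$ for some limb $Y$ of $X'$. We claim that
$$X\preceq X'\ \text{ and }\ \nu(X)\le\nu(X')\quad\text{imply}\quad X\sqsubseteq X'.\tag{4}$$
Each point outside $Y$ sees all or none of $Y$. Send those that see it to a root point of $X$. The others form an upset whose final clusters have size at least $\nu(X)$. Map each of these clusters onto a fixed smallest final cluster of $X$, and send the rest of the upset to one point of that cluster. This proves (4).

Every infinite sequence has a subsequence on which $\nu$ is non-decreasing. It therefore suffices to exclude *bad* sequences, those with no $i<j$ such that $X_i\preceq X_j$. Suppose there is one, and choose each $X_i$ in turn to be as small as possible.

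There is no bad sequence among the rooted parts of the $X_i$. Otherwise there would be one, $Y_0,Y_1,\dots$, with $Y_k$ a part of $X_{n_k}$ and $n_0<n_1<\cdots$. Then $X_0,\dots,X_{n_0-1},Y_0,Y_1,\dots$ would be bad, contradicting minimality. By (4) and the result for co-trees, the set of all parts of the $X_i$ is well-quasi-ordered by $\sqsubseteq$.

Higman's lemma now gives $i<j$ such that:

- the root cluster of $X_i$ is no larger than that of $X_j$;
- $\nu(X_i)\le\nu(X_j)$;
- the parts of $X_i$ are p-morphic images of distinct parts of $X_j$.

Combine these p-morphisms with a surjection between the root clusters. Map the unused parts of $X_j$ onto a smallest final cluster of $X_i$, as in (4). Then $X_i\sqsubseteq X_j$, a contradiction. ∎

**Theorem 21 (Finite basis).** *For every set $L$ of modal formulae, there is a finite conjunction $\alpha$ of members of $L$ such that $\mathrm{BL}(L)=\mathrm{BL}(\alpha)$.*

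*Proof.* By Lemma 20, there are finitely many skeletons refuting members of $L$ such that every skeleton refuting a member of $L$ maps onto one of them. For each, choose a member of $L$ that it refutes. Let $\alpha$ be their conjunction.

The same skeletons validate $\alpha$ and $L$. By Theorem 19, $L\subseteq\mathrm{BL}(\alpha)$. Since $\mathrm{BL}(\alpha)$ is closed under substitution, the $\alpha$-models are exactly the $L$-models. ∎

**Theorem 22 (Decidability).** *There is an algorithm that, given a modal formula $\alpha$ and any formula $\phi$, decides whether $\phi\in\mathrm{BL}(\alpha)$. Consequently, $\mathrm{BL}(L)$ is decidable for every set $L$ of modal formulae.*

*Proof.* Trees form a finitely axiomatized first-order class, and the clauses of Definition 1 are first-order. Membership in $\mathrm{BL}(\alpha)$ is thus first-order consequence from a computable set of sentences, and is computably enumerable.

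Non-membership is computably enumerable by Theorem 18. We enumerate schemes, and check coherence and the validity of $\alpha$ in the finite frame $X_N(t)$. This proves the first assertion. The second follows from Theorem 21, although for infinite $L$ we do not claim that $\alpha$ can be found effectively. ∎

**Corollary 23.** *Let $L$ be a normal extension of S4. Then $\mathrm{BL}(L)$ is conservative over $L$ iff $L$ is the modal logic of a class of skeletons. There are only countably many such $L$, and each is decidable.*

*Proof.* The criterion follows from Theorem 19. Such an $L$ is the modal fragment of $\mathrm{BL}(L)$, so Theorems 21 and 22 give the remaining assertions. ∎

In particular, take a finitely axiomatized undecidable extension $L$ of S4 [3, 11]. Wand-free Bifurcation Logic over $L$ is undecidable, by Proposition 7. Once the wand is admitted, the same axioms give a decidable logic.
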